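# The Price of the Last Word: Second-Mover Damage When Two Survey Robots Report in Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two robots measure the same pixels and report in turns, the one that reports second can fit its lies to what it has heard. Anand and Pappas bound the resulting map error by a term linear in the number $n$ of such pixels. We ask how far this term can be lowered by redesigning the detectors, the estimator and the protocol. Each robot holds one noisy reading per pixel, messages alternate, and no cryptographic assumption is made. Damage is the undetected error in excess of the best estimate from the two true readings. If the first robot posts its readings verbatim, the damage is $\Theta(n)$ for every detector and estimator. If the robots exchange a fixed number $r\ge2$ of messages whose entries each depend on only one private reading, the optimal damage is $\Theta(n^{r/(2r-1)})$. It is attained when honest robots post false decoy records and withdraw them gradually. If a message may hash many readings together, three messages achieve $O(\sqrt n)$, and no protocol does better. The constants depend on the range-to-noise ratio, the false-alarm rate and the stealth level.

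## I. Introduction

In the survey model of Anand and Pappas [1], a robot verifies a teammate's record by measuring the pixel again. Their damage bound has two parts. The cost of first-mover records is controlled by the stealth budget once verification is likely. Second-mover records, made after the insider has seen an honest measurement, contribute $|R_2|(\tau/2+c_\sigma)$ [1, Prop. 2]. This term is linear in the number of such records, and neither a smaller stealth budget nor a record deadline reduces its cost per record. Is it a weakness of the two detectors of [1], or a cost of taking turns?

Two lines of work come close to this question. The first bounds what an undetected party can do to a given reporting scheme. This includes divergence-based stealth in control [2] and its recent extension to LLM teams [3], where the monitor sees the agents' inputs. It also includes Byzantine function computation [4], which characterizes what can be recovered with vanishing distortion when corrupt users do not hear the honest reports. The second line protects an exchange from its last speaker, by releasing a secret gradually [5], [6] or by building commitments from noise [7]. Gradual release limits what a party gains by quitting early. Our insider stays to the end and corrupts an estimate. To our knowledge, the trade-off between this damage and the number of messages has not been determined before.

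An insider's message can be tested only against what the listener has not yet revealed, while an accurate map requires the listener to reveal almost everything. Our contributions quantify this conflict for two robots with one reading each per pixel.

1. *Verbatim records.* No detector or estimator removes the linear term (Proposition 1).
2. *Entrywise messages.* With $r\ge2$ messages that encode each private reading separately, the optimal damage is $n^{r/(2r-1)}$, up to constants and factors of $r^3$ (Propositions 2 and 3). Two, three and four messages give $n^{2/3}$, $n^{3/5}$ and $n^{4/7}$. This is the main result.
3. *Unrestricted messages.* With three or more messages, the optimal damage is $\Theta(\sqrt n)$ (Proposition 4).

Several ingredients are borrowed. Scoring a report against a peer's private signal is peer prediction [8]. Hidden test items appear in ringer schemes [9] and in physical watermarking [10]. Our three-message protocol commits by hashing, as in [7], and uses the calculation behind the leftover hash lemma [11]. The $\sqrt n$ lower bound follows the usual argument for square-root laws [12].

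*Notation.* We choose units so that the noise level is $\sigma=1$. The positive constants $c,C$ depend only on $V$, $\beta$ and $\epsilon$, defined below, and never on $n$ or $r$. We write $a\asymp b$ for $cb\le a\le Cb$. The norm is Euclidean, and $\mathbb P_0,\mathbb E_0,\mathrm{Var}_0$ refer to honest play.

## II. System Model

We isolate one edge of the team in [1] and keep its two-measurement assumption.

### A. World and Measurements

There are $n\ge2$ pixels with independent values $v_p$, uniform on $[0,V]$. Robots A and B hold readings $X_p$ and $Y_p$. Each reading is $v_p$ plus independent $\mathcal N(0,1)$ noise, clipped to the range. We label the two saturated readings $-1$ and $V+1$, so readings lie in
$$\mathcal X:=\{-1\}\cup[0,V)\cup\{V+1\}.$$
Let $P$ be the law of one reading. Let $h(y):=\mathbb E[X_p\mid Y_p=y]$, and let $m(x,y)$ be the posterior median of $v_p$ given both readings. The model is symmetric in the two robots.

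### B. Communication

A *protocol* $\Pi$ consists of $r$ alternating messages, starting with A. Each message is computed from the speaker's readings, its private coins and the transcript so far. We write $T_k$ for the first $k$ messages. There is no simultaneous broadcast.

**Definition 1 (Entrywise message).** A message is *entrywise* if it has one entry per pixel, and the entry on $p$ is a function of the transcript so far, the speaker's reading of $p$, and the speaker's coins for $p$. Coins for different pixels are independent and may be reused across messages. ◁

Entries can be numbers, intervals or text, and can react to everything said about other pixels. The records of [1] are entrywise.

### C. Map and Detector

After the last message, each robot outputs a map $\hat v\in[0,V]^n$ and decides whether to raise an alarm. Both outputs are arbitrary functions of its *view*: its readings, its coins and the transcript. We require that honest play cause any alarm with probability at most a fixed $\beta\in(0,1)$.

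## III. Threat Model

### A. Attack Channel and Adversary Knowledge

Either robot may be the insider. It knows the protocol, its own readings and the transcript, and has no other information about the field. It has unlimited computing power and may send any messages.

### B. Stealth and Damage

**Definition 2 (Stealth).** An attack is *$\epsilon$-stealthy* if the law of the honest robot's view is within total variation $\epsilon$ of its law under honest play. ◁

Such an attack raises the alarm probability of every detector by at most $\epsilon$. A $0$-stealthy attack also leaves the expected alarm counts used in [1] unchanged. The *excess error* of a map is
$$L:=\sum_p e(\hat v_p;X_p,Y_p),\qquad e(a;x,y):=\mathbb E\big[\,|a-v_p|-|m(x,y)-v_p|\ \big|\ X_p=x,\,Y_p=y\big].$$

**Definition 3 (Damage).** $D_\epsilon(\Pi)$ is the supremum of $\mathbb E[L\,\mathbf 1\{\text{no alarm}\}]$, where the map and the alarm are those of the honest robot. The supremum is over the choice of insider and its $\epsilon$-stealthy strategies, honest play included. ◁

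Thus $D_1$ allows all attacks, and $D_\epsilon\le D_1\le nV$. Unlike [1], we require an estimate for every pixel and compare it with the best estimate from both true readings. A team therefore cannot appear secure by ignoring the second measurement.

## IV. Problem Statement

**Problem 1 (Detectors).** If A posts its readings verbatim, as in [1], can any detector and estimator make the damage sublinear? ◁

**Problem 2 (Rounds).** What is the least damage achievable with $r$ entrywise messages? ◁

**Problem 3 (Coding).** What is the least damage achievable with unrestricted messages? ◁

## V. Main Results

All lower bounds come from one attack, which we describe first. Proofs are in the appendix.

### A. The Replacement Attack

The speaker of message $k$ behaves honestly until that turn. Then, independently for each pixel and with probability $t_p$, it replaces its reading by a fresh draw from the law of that reading given $T_{k-1}$. It redraws its coins from their conditional law given $T_{k-1}$ and the new readings. From then on it follows the protocol as if the new readings were real.

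Put $\Lambda:=C_0(D_\epsilon(\Pi)+1)$. Let $\mathcal G$ be the event that no alarm is raised and both maps satisfy $\|\hat v-m(X,Y)\|^2\le\Lambda$. By Markov's inequality and Lemma 2(c) of Appendix A, we can fix $C_0\ge1$ so that
$$\mathbb P_0(\mathcal G)\ge(1-\beta)/2 .$$

**Lemma 1 (Replacement).** Suppose the messages before $k$ are entrywise. Let $s_p$ and $w_p$ be the variances, given $T_{k-1}$, of the readings of $p$ held by the speaker and the listener of message $k$. Let an event $\mathcal E$ and rates $t_p\in[0,1]$ be determined by $T_{k-1}$. Suppose that $\mathbb P_0(\mathcal E\cap\mathcal G)\ge\eta>0$ and that, on $\mathcal E$,
$$\sum_p t_p^2s_pw_p\le c_0\min\{\epsilon,\eta\}^2,\qquad \sum_p t_ps_p\ge M .$$
Then $M\le C\Lambda/\eta$. The constants $c_0,C>0$ depend only on $V$ and $\beta$. □

The first sum measures visibility and the second measures damage. Visibility vanishes when the listener has nothing left to reveal.

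### B. Verbatim Records (Problem 1)

**Proposition 1.** If the first message is the vector $X$, then $D_0(\Pi)\ge cn-1$, whatever messages follow. □

The order of the second-mover term in [1] is therefore forced by the record format. Unless the honest map already has linear excess error, the insider can cause linear damage without changing the law of anything the honest robot sees.

**Remark 1 (Third readings).** Suppose that, after a verbatim exchange, the honest robot may take $R$ more readings at adaptively chosen pixels and use them for its alarm only. For $\epsilon>0$ we still have $D_\epsilon\ge cn/\sqrt{R+1}-1$. Reaching damage $n^{3/5}$ in this way takes $\Omega(n^{4/5})$ extra readings. Proposition 3 reaches it with three messages and no extra readings. ◁

### C. Entrywise Messages (Problem 2)

**Proposition 2 (Lower bound).** Let $\epsilon>0$ and $r\ge2$. Every $r$-message protocol whose first $r-1$ messages are entrywise satisfies
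$$D_\epsilon(\Pi)\ \ge\ c\,r^{-3}\,n^{r/(2r-1)}-1 .\qquad\square$$

The exponent can be read from Lemma 1. If all pixels have variances $s$ and $w$, the speaker can afford $t\approx(nsw)^{-1/2}$ and do damage $\sqrt{ns/w}$. Keeping the damage below $D$ thus requires $w\gtrsim(n/D^2)\,s$ at each turn after the first. Accuracy requires the last listener's variance to be at most about $D/n$. Together these give $(n/D^2)^{r-1}\lesssim D/n$. Algorithm 1 releases information at this pace.

> **Algorithm 1: Gradual release with decoys**, with $\lambda:=n^{-1/(2r-1)}$.
>
> 1. **Prepare.** Independently for each pixel, each robot starts from its reading and goes through its own turns $k$ from last to first. With probability $\varrho_k$ it replaces the current value by a fresh draw from $P$. It then sets $Z_{p,k}$ to the current value. Here $\varrho_k=\lambda^k$ at its last turn, and $\varrho_k=(\lambda^k-\lambda^{k+2})/(1-\lambda^{k+2})$ at its other turns. The entry $Z_{p,k}$ is a *decoy* if a replacement occurred at turn $k$ or a later turn. This has probability $\lambda^k$.
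> 2. **Communicate.** Message $k$ is $Z_k:=(Z_{p,k})_p$.
> 3. **Score.** Let $S_1$ be the set of all pixels. For $k\ge2$, let $S_k$ be the set of pixels where $Z_{k-1}$ is a decoy. The listener of message $k$ knows $S_k$. Writing $X$ for its readings, it forms $Q_k(z):=\sum_{p\in S_k}(X_p-h(z_p))^2$. It sets $G_k:=Q_k(Z_k)$ for $k\le2$, and $G_k:=Q_k(Z_k)-Q_k(Z_{k-2})$ for $k\ge3$.
> 4. **Verify.** The listener raises an alarm if the message is malformed or $G_k>\mathbb E_0G_k+\sqrt{r\,\mathrm{Var}_0(G_k)/\beta}$.
> 5. **Map.** Both robots output $\hat v_p=m(Z_{p,r-1},Z_{p,r})$.

**Proposition 3 (Upper bound).** For $r\ge2$, Algorithm 1 is entrywise, has false-alarm rate at most $\beta$, and satisfies
$$D_1\le C\,r^3\,n^{r/(2r-1)}.\qquad\square$$

Two details matter. Preparing the entries backward allows a decoy to be corrected into another decoy, so the insider can never rule a pixel out of the test. Scoring the *improvement* over the speaker's previous message removes the noise from all unchanged entries.

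**Corollary 1 (Number of messages).** Fix $\epsilon>0$. For entrywise protocols, order $\log n/\log\log n$ messages are necessary and sufficient for $D_\epsilon\le\sqrt n\,(\log n)^{O(1)}$. □

### D. Unrestricted Messages (Problem 3)

The entrywise hypothesis cannot be dropped from Proposition 2. Split $\mathcal X$ into the pairs $\{u,u+V/2\}$, for $0\le u<V/2$, and the pair $\{-1,V+1\}$. Describe $X_p$ by its pair $F_p$ and a bit $b_p$ that marks the upper element. Let
$$\pi(f,y):=\mathbb P(b_p=1\mid F_p=f,\,Y_p=y).$$

> **Algorithm 2: Commit, answer, open**, with a fixed public binary matrix $H$.
>
> 1. A sends $F$ and the hash $Hb$, computed modulo 2.
> 2. B sends $Z$. This is $Y$ with each entry independently replaced, with probability $n^{-1/2}$, by a draw from $P$. Let $S$ be the set of replaced pixels.
> 3. A sends $b$. Together with $F$, this gives its claimed readings $X'$.
> 4. A computes the score $\sum_p(b_p-\pi(F_p,Z_p))^2$. B computes the scores $\sum_p(Y_p-h(X'_p))^2$ and $\sum_{p\in S}(Y_p-h(X'_p))^2$.
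> 5. A robot raises an alarm if one of its scores exceeds the honest mean by more than $\sqrt{3/\beta}$ honest standard deviations. A malformed message or a hash mismatch also causes an alarm.
> 6. Both robots output $\hat v_p=m(X'_p,Z_p)$.

**Proposition 4.** For $\epsilon>0$, every protocol, with any number of messages, satisfies $D_\epsilon\ge c\sqrt n-1$. For a suitable $H$, Algorithm 2 has false-alarm rate at most $\beta$ and satisfies $D_1\le C\sqrt n$. □

After the hash is sent, A can change its claim only by changing a constant fraction of all entries. A few decoys suffice to expose so large a change.

## VI. Conclusion

In the two-reading model, the linear second-mover term of [1] survives every change of detector and estimator. Changing what honest robots say lowers it to $n^{r/(2r-1)}$ with $r$ entrywise messages, and to $\sqrt n$ with three coded messages. Both orders are optimal in their classes.

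The case of exactly two unrestricted messages remains open: our bounds place it between $\sqrt n$ and $n^{2/3}$. Our constants deteriorate quickly as $V/\sigma$ grows, so the results describe growth in $n$ and give no numerical guarantee at the operating point of [1]. Propositions 1 and 2 do not cover simultaneous broadcast or computationally secure commitments.

## Appendix A: Preliminaries

Let $\nu$ be Lebesgue measure on $[0,V)$ plus unit atoms at $-1$ and $V+1$. Let $\ell(x|v)$ be the $\nu$-density of a reading given $v$. It equals $\phi(x-v)$ on $[0,V)$, and $\Phi(-v)$ and $\Phi(v-V)$ at the two atoms, where $\phi,\Phi$ are the standard normal density and distribution function. Thus $\ell\asymp1$, and $\ell$ is Lipschitz in $x\in\mathcal X$, uniformly in $v$.

We often use the following consequence of Chebyshev's inequality. If $W$ is a sum of independent variables with values in $[0,C]$, then
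$$\mathbb P(W\le\mathbb EW/2)\le C/\mathbb EW. \tag{1}$$

**Lemma 2 (Regularity).**

(a) The density $K$ of $(X_p,Y_p)$ relative to $P\otimes P$ satisfies $K\asymp1$. Also $c\le\pi\le1-c$.

(b) For $y<y'$, each of $h(y')-h(y)$, $m(x,y')-m(x,y)$ and $\pi(f,y')-\pi(f,y)$ is $\asymp y'-y$.

(c) For $a\in[0,V]$, $e(a;x,y)\asymp(a-m(x,y))^2$.

*Proof.* Part (a) follows from $\ell\asymp1$. For (c), let $\Psi$ be the posterior distribution function of $v_p$. Then $e=\int_m^a(2\Psi-1)$, and $\Psi'\asymp1$.

For (b), note that $\partial_v\log\ell(y|v)=\bar y-v$. Here $\bar y=y$ for an unsaturated reading. For a saturated reading, $\bar y$ is the conditional mean of the unclipped value, which lies at distance $\asymp1$ outside $[0,V]$. Hence $\psi:=\ell(y'|\cdot)/\ell(y|\cdot)$ satisfies $\psi\asymp1$ and $\psi'\asymp y'-y$.

Take a weight $\rho\asymp1$ on $[0,V]$, and let $\mathbb E_y$ refer to the density proportional to $\rho\,\ell(y|\cdot)$. For nondecreasing $g$, writing the covariance with two independent copies gives
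$$\mathbb E_{y'}g-\mathbb E_yg=\frac{\mathrm{Cov}_y(g,\psi)}{\mathbb E_y\psi}\asymp(y'-y)\,\mathrm{Cov}_y(g,v).$$
We apply this three times.

- For $h$, take $\rho=1$ and $g(v)=\mathbb E[X_p\mid v]$. Then $g'\asymp1$.
- For $\pi$ with $f=\{u<u'\}$, take $\rho=\ell(u|\cdot)+\ell(u'|\cdot)$ and $g=\ell(u'|\cdot)/\rho$. Then $g'\asymp u'-u\asymp1$.
- For $m$, take $\rho=\ell(x|\cdot)$ and $g=\mathbf 1\{v>m(x,y)\}$. Then $\mathrm{Cov}_y(g,v)=\frac12\mathbb E_y|v-m(x,y)|\asymp1$. The posterior mass above $m(x,y)$ therefore grows by $\asymp y'-y$. Since the posterior density is $\asymp1$, so does the median. ∎

**Lemma 3 (Law given the transcript).** Under honest play, suppose $T$ consists of entrywise messages. Given $T$, the pixels are independent, and $(v_p,X_p,Y_p)$ has law proportional to
$$\ell(x|v)\,\ell(y|v)\,dv\,\alpha_p(dx)\,\alpha'_p(dy) \tag{2}$$
for probability measures $\alpha_p,\alpha_p'$ determined by $T$. An entrywise message changes only the speaker's measures. Given $T$ and its own readings, a robot's coins are independent of the field and of the other robot's readings and coins.

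Finally, let $J_p$ be the conditional density of $(X_p,Y_p)$ relative to the product $\mu\otimes\mu'$ of its conditional marginals. Then $J_p\asymp1$, and
$$\int(J_p-1)^2\,d\mu\,d\mu'\le C\,\mathrm{Var}(X_p|T)\,\mathrm{Var}(Y_p|T). \tag{3}$$

*Proof.* Run the protocol under a reference law in which all readings are independent of each other and of the field, with law proportional to $\nu$. There are $2n$ pairs (reading, coins), one for each robot and pixel. Each entry depends on the past transcript and on just one pair. By induction, the pairs remain independent given $T$, and a message does not change the laws of the listener's pairs. Let $\alpha_p,\alpha'_p$ be the resulting conditional laws of the readings. The true law has density proportional to $\prod_p\ell(X_p|v_p)\ell(Y_p|v_p)$ relative to the reference law. Bayes' rule gives (2) and the statement about coins.

Now fix $T$ and $p$. Let $\varpi$ be the conditional law of $v$, and let $\rho(x,v)$ be the density of the law of $v$ given $X_p=x$, relative to $\varpi$. Define $\rho'(y,v)$ in the same way for $Y_p$. By (2), both are $\asymp1$ and uniformly Lipschitz in their first argument. Each integrates to one in either argument. The readings are independent given $v$, so $J_p=\int\rho\rho'\,d\varpi\asymp1$ and
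$$J_p(x,y)-1=\int(\rho(x,v)-1)(\rho'(y,v)-1)\,\varpi(dv).$$
Also $|\rho(x,v)-1|\le C\int|x-x'|\,\mu(dx')$, and similarly for $\rho'$. Squaring and integrating gives (3). ∎

**Lemma 4 (Scores).** Suppose $Y$, $S$ and $z\in\mathcal X^n$ are $\mathcal F$-measurable. Suppose that, given $\mathcal F$, the $X_p$ with $p\in S$ are independent with laws $\mathbb P(\cdot\mid Y_p)$. Then
$$\sum_{p\in S}(X_p-h(z_p))^2=B+E+\xi\sqrt E,$$
where
$$B:=\sum_{p\in S}(X_p-h(Y_p))^2,\qquad E:=\sum_{p\in S}(h(z_p)-h(Y_p))^2,\qquad \mathbb E\xi^2\le C.$$

*Proof.* Expand the square. The cross term has conditional mean zero and conditional variance at most $CE$. ∎

## Appendix B: Proofs

Except in the analysis of Algorithm 2, we use symmetry to write $Y$ for the insider's readings and $X$ for the honest robot's.

### Proof of Lemma 1

Run the replacement attack on $\mathcal E$, and play honestly off $\mathcal E$. Let $Y'$ be the resulting readings.

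*Stealth.* Given $T_{k-1}$, the pairs $(X_p,Y'_p)$ are independent. On $\mathcal E$, their densities relative to $\mu\otimes\mu'$ are $(1-t_p)J_p+t_p$, against $J_p$ under honest play. By (3), the $\chi^2$-divergence on pixel $p$ is at most $Ct_p^2s_pw_p$. The Kullback–Leibler divergence is additive and is at most $\chi^2$. For small $c_0$, Pinsker's inequality therefore shows that $(T_{k-1},X,Y')$ is within total variation $\min\{\epsilon,\eta/4\}$ of the honest $(T_{k-1},X,Y)$.

By Lemma 3, the coins and the rest of the run are generated from this triple by the same rule in both cases. So the attack is $\epsilon$-stealthy. Moreover, with probability at least $3\eta/4$, the event $\mathcal E$ occurs, the honest robot raises no alarm, and its map satisfies $\|\hat v-m(X,Y')\|^2\le\Lambda$.

*Damage.* Suppose $M>C_1\Lambda/\eta$ for a large constant $C_1$; otherwise we are done. Given $T_{k-1}$ and on $\mathcal E$, the quantity $\|Y'-Y\|^2$ is a sum of independent bounded terms with mean $2\sum_pt_ps_p\ge2M$. By (1), it is at least $M$ except with probability $\eta/4$. In that case Lemma 2(b) gives
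$$\|m(X,Y')-m(X,Y)\|^2\ge cM\ge4\Lambda .$$
Thus, with probability at least $\eta/2$, there is no alarm and $\|\hat v-m(X,Y)\|^2\ge cM/4$. By Lemma 2(c), $c\eta M\le D_\epsilon\le\Lambda$. ∎

### Proof of Proposition 1

Take $k=2$, so that $w_p=0$ and $s_p\asymp1$. Apply Lemma 1 with $\epsilon=0$, $t_p=1$, $\eta=(1-\beta)/2$ and $\mathcal E$ the sure event. Then $M\asymp n$, so $\Lambda\ge cn$. ∎

### Proof of Remark 1

Repeat the previous proof with $t_p=t$. Reveal $v_p$ itself at each pixel chosen for an extra reading, which is at least as informative. Given $(X,Y')$, the $v_p$ are independent in both runs. Under the attack, the law of $v_p$ is a mixture of the honest posterior and another density $\asymp1$. The second component has weight $t/((1-t)J_p+t)\le Ct$. By the chain rule, the revealed values add at most $CRt^2$ to the divergence. The proof of Lemma 1 therefore applies with $t=c/\sqrt{R+1}$, and it gives $\Lambda\ge cn/\sqrt{R+1}$. ∎

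### Proof of Proposition 2

Put $\lambda:=n^{-1/(2r-1)}$, so that
$$n\lambda^{r-1}=\sqrt{n/\lambda}=n^{r/(2r-1)}. \tag{4}$$
Let $w_{p,k}$ be the variance of the measure in (2) that belongs to the listener of message $k$, given $T_{k-1}$. Then $w_{p,1}=w$ is a positive constant. By Lemma 3, for $k\ge2$ the speaker's measure has variance $w_{p,k-1}$. Since $\ell\asymp1$, these variances are within constant factors of those in Lemma 1.

*Step 1: accuracy forces small variances.* Condition on $T_{r-1}$ and on the readings and coins of the last speaker. This determines its map. The other robot's readings remain independent, with variances $\asymp w_{p,r}$. By Lemma 2(b), $\|\hat v-m(X,Y)\|^2$ is then a sum of independent bounded terms with mean at least $c\sum_pw_{p,r}$. By (1), for a large constant $C_1$,
$$\mathbb P_0\Big(\mathcal G,\ \sum_pw_{p,r}\le C_1\Lambda\Big)\ge\frac{1-\beta}4 .$$
If $C_1\Lambda\ge wn\lambda^{r-1}/2$, we are done by (4). Otherwise, on this event, at least $n/2$ pixels have $w_{p,r}\le w\lambda^{r-1}$.

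*Step 2: some turn reveals too much.* For such a pixel, take the least $k\ge2$ with $w_{p,k}\le w\lambda^{k-1}$. The pixel then belongs to
$$I_k:=\{p:\ w_{p,k-1}\ge w\lambda^{k-2},\ \ w_{p,k}\le w\lambda^{k-1}\},$$
a set determined by $T_{k-1}$. By the pigeonhole principle, there is a deterministic $k\in\{2,\dots,r\}$ for which $\mathcal E:=\{|I_k|\ge n/(2r)\}$ satisfies
$$\mathbb P_0(\mathcal E\cap\mathcal G)\ge\eta:=\frac{1-\beta}{4r}.$$

*Step 3: attack that turn.* For a small constant $c_1\le1$, set
$$t:=\frac{c_1}{r\sqrt{n\lambda^{2k-3}}},\qquad t_p:=\frac{t\,w\lambda^{k-2}}{w_{p,k-1}}\,\mathbf 1\{p\in I_k\}.$$
Since $n\lambda^{2k-3}\ge\lambda^{-2}\ge1$, we have $t_p\le t\le1$. The first sum in Lemma 1 is at most $Cnt^2\lambda^{2k-3}=Cc_1^2/r^2$, which meets the hypothesis when $c_1$ is small. On $\mathcal E$, the second sum is at least
$$M:=c\,(n/r)\,t\,\lambda^{k-2}\asymp r^{-2}\sqrt{n/\lambda}.$$
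Lemma 1 gives $\Lambda\ge cr^{-3}\sqrt{n/\lambda}$, and (4) finishes the proof. ∎

### Proof of Proposition 3

The messages are entrywise by construction. Chebyshev's inequality bounds the false-alarm probability of each test by $\beta/r$.

*Step 1: honest moments.* Let $\gamma:=2\,\mathrm{Var}\,h(Y_p)\asymp1$, and put
$$\omega_k:=\sqrt{\gamma n\lambda^{2k-3}},\qquad \mu_k:=\lambda^2\omega_k^2 .$$
Then $\lambda^2\omega_{k-2}=\omega_k$ and $\lambda^2\mu_{k-2}=\omega_k^2$. Let $B_k:=\sum_{p\in S_k}(X_p-h(Y_p))^2$, which no attack affects.

Reporting a decoy raises the expected value of $(X_p-h(\cdot))^2$ by $\gamma$. Hence
$$\mathbb E_0G_k=\mathbb EB_k+\mu_k\quad(k\le2),\qquad \mathbb E_0G_k=\mu_k-\omega_k^2\quad(k\ge3).$$
Under honest play, $G_k$ is a sum of independent bounded terms. For $k\le2$, each term is nonzero with probability at most $\lambda^{k-1}\le\lambda^{2k-3}$. For $k\ge3$, a nonzero term needs both $p\in S_k$ and a replacement at turn $k-2$, which has probability at most $\lambda^{2k-3}$. So $\mathrm{Var}_0G_k\le C\omega_k^2$. In the same way, $\mathrm{Var}B_k\le C\omega_k^2$ for $k\le2$.

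*Step 2: what the insider knows.* Fix any attack, and let $k$ range over the insider's turns. Let $\mathcal F_k$ be generated by its readings, its coins and the honest messages before turn $k$. The honest messages do not depend on the insider's messages, so the honest robot's data remain independent across pixels given $\mathcal F_k$. Three facts follow.

**(F1)** Given $\mathcal F_k$ and $S_k$, the $X_p$ with $p\in S_k$ are independent with laws $\mathbb P(\cdot\mid Y_p)$. This holds because a decoy, and all entries prepared from it, are independent of $(X_p,Y_p)$.

**(F2)** Given $\mathcal F_k$, the events $\{p\in S_k\}$ are independent, each with probability at least $c\lambda^{k-1}$. This is trivial for $k=1$. For $k\ge2$, the honest entries before turn $k-1$ are prepared from $Z_{p,k-1}$ with independent coins, so they add no information. By Bayes' rule the probability equals
$$\frac{\lambda^{k-1}}{\lambda^{k-1}+(1-\lambda^{k-1})K(Z_{p,k-1},Y_p)},$$
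and Lemma 2(a) applies.

**(F3)** For $k\ge3$, given $\mathcal F_{k-2}$ and $S_{k-2}$, the set $S_k$ keeps each pixel of $S_{k-2}$ independently with probability $\lambda^2$. Indeed, $S_k\subseteq S_{k-2}$. For $p\in S_{k-2}$, the joint law of $Y_p$ and the honest entries before turn $k-2$ is the same whether or not $p\in S_k$.

*Step 3: error on the tested pixels.* Define
$$d_{p,k}:=(h(Z_{p,k})-h(Y_p))^2,\qquad E_k:=\sum_{p\in S_k}d_{p,k},\qquad E'_k:=\sum_{p\in S_k}d_{p,k-2}\quad(k\ge3).$$
By (F3), $E_k'-\lambda^2E_{k-2}$ has conditional mean zero and conditional variance at most $C\lambda^2E_{k-2}$. By (F1), Lemma 4 applies to $Q_k(Z_k)$ and $Q_k(Z_{k-2})$.

Divide each of these $O(r)$ fluctuations by its stated scale, with $0/0:=0$. Let $\Xi$ be $\sqrt r$ plus the largest absolute value among the results. Then $\mathbb E\Xi^2\le Cr$, and
$$\begin{aligned}
G_k&\ge\mathbb EB_k-\Xi\omega_k+E_k-\Xi\sqrt{E_k}&&(k\le2),\\
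G_k&\ge E_k-E_k'-\Xi\big(\sqrt{E_k}+\sqrt{E_k'}\big)&&(k\ge3),\\
E_k'&\le\lambda^2E_{k-2}+\Xi\sqrt{\lambda^2E_{k-2}}&&(k\ge3).
\end{aligned} \tag{5}$$

We claim that, for a constant $C_1$, if no alarm is raised then
$$E_k\le\mu_k+2a_k\omega_k+a_k^2,\qquad a_k:=C_1k\,\Xi . \tag{6}$$
We argue by induction over the insider's turns, with $a_j:=0$ for $j\le0$. For $k\ge3$, the hypothesis for $k-2$ gives $\lambda^2E_{k-2}\le(\omega_k+a_{k-2})^2$. By (5),
$$E_k'\le(\omega_k+a_{k-2}+\Xi)^2.$$
Passing test $k$ means $G_k\le\mathbb E_0G_k+C\Xi\omega_k$. Combining this with (5) gives, for both $k\le2$ and $k\ge3$,
$$E_k\le\mu_k-\omega_k^2+y^2+\Xi\sqrt{E_k},\qquad y:=\omega_k+a_{k-2}+C_2\Xi,$$
where $C_2$ does not depend on $C_1$. Since $\mu_k\le\omega_k^2$, this implies $\sqrt{E_k}\le y+\Xi$. Substituting back gives $E_k\le\mu_k-\omega_k^2+(y+\Xi)^2$. This proves (6) with $C_1=C_2+1$.

*Step 4: error on all pixels.* Let $k\in\{r-1,r\}$ be the insider's last turn, and let $\mathcal A$ be the event of no alarm. Since $n\lambda^{2r-1}=1$, we have $\mu_k\le C\omega_k$ and $\omega_k\ge c$. So (6) gives $\mathbb E[E_k\mathbf 1_{\mathcal A}]\le Cr^3\omega_k$.

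Let $\bar E:=\mathbb E[E_k\mid\mathcal F_k]$. By (F2) and (1),
$$\mathbb E[\bar E\,\mathbf 1_{\mathcal A}]\le2\,\mathbb E[E_k\mathbf 1_{\mathcal A}]+\mathbb E\big[\bar E\,\mathbf 1\{E_k\le\bar E/2\}\big]\le Cr^3\omega_k .$$
By (F2) and Lemma 2(b), $\bar E\ge c\lambda^{k-1}\|Z_k-Y\|^2$. Hence
$$\mathbb E\big[\|Z_k-Y\|^2\,\mathbf 1_{\mathcal A}\big]\le Cr^3\,\omega_k/\lambda^{k-1}\le Cr^3\sqrt{n/\lambda}.$$
The honest robot's last message contains at most $n\lambda^{r-1}$ decoys in expectation. Lemma 2(b), Lemma 2(c) and (4) now give the bound. ∎

### Proof of Corollary 1

We have $n^{r/(2r-1)}=\sqrt n\,n^{1/(4r-2)}$. For sufficiency, take $r=\lceil\log n/\log\log n\rceil$ in Proposition 3. For necessity, we may assume $r\le\log n$. Proposition 2 then forces $n^{1/(4r-2)}\le(\log n)^{O(1)}$, so $r=\Omega(\log n/\log\log n)$. ∎

### Proof of Proposition 4

*Lower bound.* Apply Lemma 1 with $k=1$, where the entrywise hypothesis is empty. Take $t_p=c/\sqrt n$, $\eta=(1-\beta)/2$ and $\mathcal E$ the sure event. Then $M\asymp\sqrt n$.

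For the upper bound, Chebyshev's inequality gives the false-alarm rate. Since $D_1\le nV$, we may assume that $n$ is large.

*Choice of $H$.* Write $\pi_p:=\pi(F_p,Y_p)$. Given $(F,Y)$, the bits $b_p$ are independent with means $\pi_p\in[c,1-c]$. Fix $\kappa>0$ with $2^\kappa(1-c)<1$. Let $H$ be uniformly random with $j:=\lfloor\kappa n\rfloor$ rows. We show that two properties hold with probability tending to one, and then fix such an $H$.

**(H1)** For a constant $\delta>0$, no nonzero vector of Hamming weight below $\delta n$ lies in the kernel of $H$. Each nonzero vector lies in the kernel with probability $2^{-j}$, so this follows from a union bound when $\delta$ is small.

**(H2)** The quantities $\Gamma_{pp'}:=\mathbb E[(b_p-\pi_p)(b_{p'}-\pi_{p'})\mid F,Y,Hb]$ satisfy $\sum_{p\ne p'}\mathbb E|\Gamma_{pp'}|\le1$.

To prove (H2), condition on $(F,Y)$ and put $g(b):=(b_p-\pi_p)(b_{p'}-\pi_{p'})$. This function has mean zero, and $|g|\le1$. With $\tilde b$ an independent copy of $b$,
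$$\mathbb E_H\sum_s\big(\mathbb E[g(b)\mathbf 1\{Hb=s\}]\big)^2=\mathbb E\big[g(b)g(\tilde b)\,\mathbb P_H(Hb=H\tilde b)\big]\le\mathbb P(b=\tilde b)\le(1-c)^n .$$
The first inequality uses that the collision probability is $2^{-j}$ whenever $b\ne\tilde b$. By the Cauchy–Schwarz inequality over the $2^j$ values of $s$, the average of $\mathbb E|\Gamma_{pp'}|$ over $H$ is at most $(2^j(1-c)^n)^{1/2}$. This is exponentially small, so Markov's inequality gives (H2).

*B is the insider.* The vector with entries $u_p:=\pi(F_p,Z_p)-\pi_p$ is determined by $(F,Y,Hb)$ and B's coins. A's score equals
$$\sum_p(b_p-\pi_p)^2+\|u\|^2-2\sum_p(b_p-\pi_p)u_p .$$
The last sum has conditional second moment at most $\|u\|^2(1+\sum_{p\ne p'}|\Gamma_{pp'}|)$. By (H2), it equals $\xi\|u\|$ with $\mathbb E\xi^2\le2$.

The first sum is unaffected by the attack. Its deviation $\Delta$ from its mean satisfies $\mathbb E|\Delta|\le\sqrt n$, and the alarm threshold exceeds that mean by at most $C\sqrt n$. If there is no alarm, it follows that $\|u\|^2\le C(\sqrt n+|\Delta|+\xi^2)$. By Lemma 2(b) and (c), the damage is at most $C\sqrt n$.

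*A is the insider.* B's decoys contribute at most $C\sqrt n$ to the damage. It therefore suffices to bound $\mathbb E[\|X'-X\|^2\mathbf 1\{\text{no alarm}\}]$.

Whatever pairs and hash A sends, (H1) shows that any two distinct vectors consistent with them are at distance at least $(V/2)\sqrt{\delta n}$. So at most one consistent vector $x^*$ is at distance less than $(V/4)\sqrt{\delta n}$ from $X$. If there is none, set $x^*:=X$. In both cases $x^*$ depends only on $X$ and A's coins.

First consider the event $X'=x^*$. Apply Lemma 4, with the roles of $X$ and $Y$ exchanged, to $z=x^*$ and all pixels. If B's first score passes, then
$$E\le C(\sqrt n+|B-\mathbb EB|+\xi^2).$$
The right side has expectation at most $C\sqrt n$, and $\|x^*-X\|^2\le CE$.

Now consider the event that $X'\ne x^*$ and the hash matches. Then $\|X'-X\|^2\ge cn$. Facts (F1) and (F2) hold for B's decoy set $S$, by the same arguments, with decoy rate $n^{-1/2}$. Apply Lemma 4 to $z=X'$ and $S$. By (F2) and (1), the probability that this event occurs and $E<c\sqrt n$ is at most $C/\sqrt n$.

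If B's second score passes, then
$$E\le C(n^{1/4}+|B-\mathbb EB|+\xi^2),\qquad \mathrm{Var}B\le C\sqrt n .$$
For large $n$, having $E\ge c\sqrt n$ as well forces $|B-\mathbb EB|$ or $\xi^2$ to exceed a constant multiple of $\sqrt n$. Each of these has probability at most $C/\sqrt n$. Since $\|X'-X\|^2\le Cn$, this event also contributes at most $C\sqrt n$. ∎
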